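# Sharp Sample Complexity Exponents under the Kurdyka-Łojasiewicz Condition beyond Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax sample complexity of minimizing a smooth Kurdyka-Łojasiewicz function with exponent $\alpha$ from noisy values is known in dimensions $d\le5$. We determine its exponent for $6\le d\le10$ and for $d\ge20$. In these dimensions the complexity is $\epsilon^{-4\alpha-a_d(2\alpha-1)+o(1)}$, where $a_6=a_7=a_8=0$, $a_9=(\sqrt{4333}-61)/36$, $a_{10}=(3\sqrt{161}-33)/20$, and $a_d=1$ for $d\ge20$. We also improve the lower bound in every remaining dimension, and the upper bound for $d=11,12,13$.

## 1 Introduction

In optimization with bandit feedback, a learner minimizes an unknown function from noisy evaluations. The Kurdyka-Łojasiewicz (KL) condition makes this tractable without convexity, because a large optimality gap forces a large gradient. For KL exponent $\alpha\in(1/2,1)$, Yu, Wang, Huang, Lei and Lee (2023) found the optimal sample complexity for $d\le5$. In higher dimensions they proved a lower bound of order $\epsilon^{-4\alpha}$. Their upper bounds are $\widetilde O(\epsilon^{-(5\alpha-1/2)})$ for $d=6$ and the gradient-method rate $\widetilde O(\epsilon^{-(6\alpha-1)})$ for $d\ge7$. This leaves a basic question: *how does the optimal exponent grow after dimension five?*

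Write the complexity as $\epsilon^{-4\alpha-a(2\alpha-1)+o(1)}$. Our results on $a$ are as follows.

| $d$ | Yu et al. | This paper |
|---|---|---|
| 6 | $[0,1/2]$ | $0$ |
| 7, 8 | $[0,1]$ | $0$ |
| 9 | $[0,1]$ | $(\sqrt{4333}-61)/36\approx0.134$ |
| 10 | $[0,1]$ | $(3\sqrt{161}-33)/20\approx0.253$ |
| 11 | $[0,1]$ | $[0.361,0.486]$ |
| 12 | $[0,1]$ | $[0.459,0.723]$ |
| 13 | $[0,1]$ | $[0.550,0.961]$ |
| 14–19 | $[0,1]$ | $[a_d,1]$, from $a_{14}\approx0.636$ to $a_{19}\approx0.997$ |
| $\ge20$ | $[0,1]$ | $1$ |

The main work is in dimensions nine and ten. There, cheap coarse measurements cannot distinguish the descent path from slightly higher regions, and fine measurements are too expensive to use everywhere. We show that either random walks on a coarse sublevel set find a lower point, or the lower points have small capacity and can be enclosed with few fine measurements.

**Related works on noisy optimization.** Akhavan et al. (2023) analyze gradient-free methods under the Polyak-Łojasiewicz condition. Ou and Wang (2026) treat that condition in fixed dimension with stochastic gradients.

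**Related works on stationary points in fixed dimension.** Bubeck and Mikulincer (2020) introduced gradient flow trapping. For exact oracles, Zhou, Liu and Suzuki (2026) show that gradient descent is optimal when $d\ge7$. Ou, Paudice and Wang (2027) show that the threshold is six and find the exponent for $d=3$. Sun and Bao (2027) treat exact second-order oracles on a cube.

We use several ideas from this literature. Sampling before descending goes back to Aldous (1983). Following it with the exploration of a low grid component appears in Ou, Paudice and Wang and in Sun and Bao. Our hard instance adapts the nested rooms, wall exits and shared-prefix coupling of Ou, Paudice and Wang. Our information bound is a Gaussian version of Aaronson's (2006) relational adversary method. The capacity-based search draws on local graph clustering (Andersen et al., 2006; Fountoulakis et al., 2019).

## 2 Minimax Rates under Kurdyka-Łojasiewicz Conditions

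An adaptive, possibly randomized algorithm queries $x_t\in\mathbb R^d$ and observes $f(x_t)+w_t$. Given the past and $x_t$, the noise is centered and 1-sub-Gaussian. Let $f^*=\inf f$ and $\mathcal X=\{f\le f(0)\}$. As in Yu et al. (2023), $\mathcal F(\alpha,C_1,C_2)$ consists of the differentiable functions that satisfy the following for all $x,x'\in\mathcal X$:

**(A1)** $|\nabla f(x)|\ge C_1(f(x)-f^*)^\alpha$.

**(A2)** $f(x')-f(x)\le (x'-x)\cdot\nabla f(x)+C_2|x'-x|^2$.

Put $\kappa=(C_2/C_1^2)\epsilon^{1-2\alpha}$. We assume that $\epsilon\le1$ and that $\kappa$ is sufficiently large. Let $a_d=0$ for $5\le d\le8$ and $a_d=1$ for $d\ge20$. For $9\le d\le19$, let $a_d$ be the positive root of

$$4d\,a^2+(10d+32)\,a=d^2-64.\tag{1}$$

Let $\bar a_d=a_d$ for $d\le10$, and $(\bar a_{11},\bar a_{12},\bar a_{13})=(33/68,\,13/18,\,73/76)$. Constants may depend on $d$, $\alpha$ and the parameter $\zeta$ below.

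**Theorem 1.** *Let $5\le d\le13$ and $\zeta>0$. Some algorithm achieves $\mathbb E[f(x_T)-f^*]\le\epsilon$ on all of $\mathcal F(\alpha,C_1,C_2)$ with $T=O(\epsilon^{-2}\kappa^{2+\bar a_d+\zeta})$.*

This follows from a high-probability version.

**Theorem 2.** *In the same setting, error at most $\epsilon$ can be guaranteed with probability $1-\delta$ using $O(\epsilon^{-2}\kappa^{2+\bar a_d+\zeta}\log^{O(1)}(2/\delta))$ samples.*

**Theorem 3.** *Let $d\ge9$ and let the noise be i.i.d. standard Gaussian. Expected error $\epsilon$ on $\mathcal F(\alpha,C_1,C_2)$ requires $T=\Omega(\epsilon^{-2}\kappa^{2+a_d}/\log^{O(1)}\kappa)$, even for functions with a globally $2C_2$-Lipschitz gradient.*

**Remark 2.1.** Yu et al. prove $\Omega(\epsilon^{-2}\kappa^2)$ for $d\ge5$ (their Theorem 3 and Remark 2.2) and $\widetilde O(\epsilon^{-2}\kappa^3)$ for all $d$ (their Appendix A). The minimax complexity is therefore $\epsilon^{-2}\kappa^{2+a_d+o(1)}$ for $5\le d\le10$ and for $d\ge20$. We do not determine it for $11\le d\le19$.

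Throughout, $q=2+d/2$.

## 3 Algorithms and Their Analysis

Every $f$ in the class satisfies $f(0)-f^*\le G:=(4C_2/C_1^2)^{1/(2\alpha-1)}$ (Yu et al., Proposition 3). We halve a bound $g$ on the current gap, starting from $G$, in $O(\log\kappa)$ stages.

**Normalization.** In one stage, set $\gamma=C_1(g/4)^\alpha$ and $C'=C_0C_2$ for a large constant $C_0$. Let
$$\varphi(y)=C'\gamma^{-2}f(\gamma y/C'),\qquad N=gC'/\gamma^2 .$$
Then $C_0\le N=O(\kappa)$, and $\varphi$ satisfies (A2) with constant one. Also $|\nabla\varphi|\ge1$ wherever $\varphi^*+N/4<\varphi\le\varphi(0)$. The *goal* is a point with $\varphi\le\varphi^*+N/2$.

Let $\Lambda$ be a large multiple of $\log(\kappa/\delta)$. Averaging $O(\Lambda\kappa^2\epsilon^{-2}e^{-2})$ samples measures $\varphi$ with accuracy $e\le N$, except with probability $2\exp(-\Lambda)$. We say that this measurement has *cost* $e^{-2}$. Runs will be truncated after polynomially many steps in $\kappa$ and $\Lambda$, so a union bound lets us discard events with probabilities of this order. We call them negligible.

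**Moves.** Fix a *slope* $c\in(0,1/4]$ and write $\psi_x(y)=\varphi(y)+c|y-x|$. The current point $x$ changes only through $\mathrm{Move}(S,e)$. This operation measures $\psi_x$ on $S\cup\{x\}$ with accuracy $e$. It goes to the best estimated point if that estimate is at least $3e$ below the estimate at $x$. Its result $u$ satisfies
$$\psi_x(u)\le\min_S\psi_x+5e,\qquad\text{and}\qquad \psi_x(u)\le\varphi(x)-e\ \text{ if }u\ne x.\tag{2}$$

**Calls.** A call has a starting point $x$, a slope $c$, and a *target* decrease $\ell$. Its *arena* is the ball of radius $8\ell/c$ about $x$. Its subcalls use slopes at least $2c$. By the triangle inequality,
$$\text{if subcalls lower }\varphi\text{ by }\Delta,\text{ they lower }\psi_x\text{ by at least }\Delta/2.\tag{3}$$
A call ends, together with its subcalls, as soon as the current point is at least $\ell/c$ away from $x$, since its target has then been met. The nesting depth will be constant, so all slopes are constants.

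**Definition 1.** An exponent $b>0$ is *attainable* if there are constants $c,C>0$ with the following property. For $1\le D\le N/C$, some procedure with slopes at least $c$, started anywhere in $\{\varphi\le\varphi(0)\}$, lowers $\varphi$ by $D$ or reaches the goal, at expected cost $O(D^b\Lambda^C)$. Cost is counted only until the goal is reached or a negligible event occurs.

We may thus assume in the analysis that the current point is outside the goal.

### 3.1 A First Example: Dimensions at Most Eight

An *$e$-lattice* is a translate of $\sqrt{e/d}\,\mathbb Z^d$. Two of its points are adjacent if each coordinate differs by at most two spacings. Appendix A proves the next statement.

**Proposition 1.** *(a) If $\varphi(v)\le\varphi(0)$, there is a unit-speed path from $v$ with $\varphi(w(s))\le\varphi(v)-s/2$. It continues as long as $\varphi>\varphi^*+N/4$.*

*(b) Let $e\ge1$ and $\varphi(w)+e\le\varphi(0)$. In any closed $e$-lattice cube containing $w$, the lowest vertex $z$ satisfies $\varphi(z)\le\varphi(w)+e$. Hence $\psi_x(z)\le\psi_x(w)+2e$ for every $x$.*

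Along this path $\psi_x(w(s))\le\psi_x(v)-s/4$. The lowest vertices of the cubes met by the path form a connected set, which we call its *shadow*.

In particular, a Move with accuracy 1 on the 1-lattice points within distance 41 gains at least 1. Repeating it shows that $b=1$ is attainable.

**Proposition 2.** *For $d\le8$, every $b>0$ is attainable.*

*Proof.* Let $b$ be attainable and let the target $D$ be large. Put $Q=D^\eta$ and $e=D/(100Q)$. The arena contains $n\le Q^{O(1)}D^{d/2}$ points of an $e$-lattice. Select each with probability $\min\{1,\Lambda/\sqrt n\}$ and Move to $u$. By (2), apart from a negligible event, at most $\sqrt n$ of the lattice points have $\psi_x<\psi_x(u)-5e$.

Next descend by $D/Q$ with the given procedure, reaching $v$. By (3), $\psi_x(v)\le\psi_x(u)-50e$. Search the lattice from the vertices of the cube containing $v$, expanding a point when its estimated $\psi_x$ exceeds that of $v$ by at most $4e$. At most $\sqrt n$ points are expanded. They include the shadow of the path from $v$, followed until $\psi_v=\varphi(v)-2D$. A Move on them therefore gains $D$.

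Up to powers of $\Lambda$, the cost is $O(D^{b(1-\eta)})+Q^{O(1)}D^{d/4-2}$, where the exponent of $Q$ depends only on $d$. As long as $b\ge\zeta$, a fixed small $\eta$ makes $b(1-\eta)$ attainable. Iterating finitely often proves the claim. ∎

### 3.2 Capacity and Trapping

For a finite graph $P$ of bounded degree and $\lambda\ge1$, define
$$\mathcal E(\chi)=\sum_z\chi(z)+\lambda^2\sum_{\{z,z'\}\text{ edge}}(\chi(z)-\chi(z'))^2,\qquad \operatorname{cap}(\mathcal L)=\min_{\chi\ge\mathbf 1_{\mathcal L}}\mathcal E(\chi).$$

**Proposition 3** (proved in Appendix B). *Suppose $\operatorname{cap}(\mathcal L)\le K$ and a vertex $z_1\in\mathcal L$ is given. A deterministic procedure finds $A\ni z_1$ with $|A|\le2K$ such that no vertex of $\mathcal L\setminus A$ is adjacent to $A$. It lists the neighbors of $O(K)$ vertices and tests membership in $\mathcal L$ only $O(K\lambda^{-1}\log^3(2K))$ times.*

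From now on $Q$ is a large integer. The symbol $\lesssim$ hides constants, powers of $\Lambda$, and a power of $Q$ whose exponent depends only on $d$. Let $C_*$ be a constant at least $8/c$ for every slope $c$ in use, and put
$$\nu(x,t)=\operatorname{vol}\{y:|y-x|\le t,\ \varphi(y)\le\varphi(x)+t\}.$$

The procedure below has a target $\ell$, a coarse accuracy $h$ and a budget $B\ge1$. We require
$$100Q\le\ell\le h\le N/100,\qquad \varphi(x)+h\le\varphi(0),\qquad\lambda:=(h/\ell)^q\le\ell/\sqrt h.\tag{4}$$
Let $e=\ell/(100Q)$, and let $Z$ be a uniformly shifted $h$-lattice restricted to the arena. For $z\in Z$, let $\mathcal N(z)$ consist of the points of a fixed $e$-lattice within $2\sqrt h$ of $z$. Put $\psi^\circ(z)=\min_{\mathcal N(z)}\psi_x$. Measuring all of $\mathcal N(z)$ with accuracy $e$ costs $\lesssim\lambda h^{-2}$.

We use a random set $P$ satisfying
$$Z\cap\{\varphi\le\varphi(x)+h\}\subseteq P\subseteq Z\cap\{\varphi\le\varphi(x)+5h\}.\tag{5}$$
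Its law must not depend on the order of inspection, even if the noise law varies with time. To arrange this, measure $\varphi(x)$ with accuracy $h$ and add $3h$ to get a level $s$. Decide whether $z\in P$ by the majority of $O(\Lambda)$ coins, and store the answer. Each coin uses a fresh accuracy-$h$ measurement $Y$ of $\varphi(z)$ and has bias $\frac12+\frac{s-Y}{6h}$, clipped to $[0,1]$.

If $|\varphi(z)-s|\le2h$, clipping is negligible, so unbiasedness fixes the conditional law of each coin. Otherwise the majority is determined except with negligible probability. Hence we may regard $P$ as drawn in advance, and (5) holds.

**Algorithm 1: $\mathrm{Cross}(\ell,h,B)$**

1. Select each point of $Z$ with probability $\min\{1,\Lambda/(Bh^2)\}$. Start an independent walk at each selected point of $P$. With $\Delta_0=5^d-1$, at each step the walk dies with probability $1/(1+\Delta_0\lambda^2)$. Otherwise it picks a uniform lattice neighbor and goes there if that neighbor is in $P$.
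2. Move with accuracy $e$ on the union of the sets $\mathcal N(z)$ over all visited $z$. Call the result $u$.
3. Make one subcall with target $\ell/Q$. Call the result $v$.
4. Declare $z\in P$ *low* if its estimated $\psi^\circ$ exceeds the estimated $\psi_x(v)$ by at most $4e$, both measured with accuracy $e$. Apply Proposition 3 to the low set, with $K=2Bh^2$, from a low vertex of the cube containing $v$. This gives $A$.
5. Run $\mathrm{Move}(A,h)$. If the current point changes, return.
6. Choose $r\in[10\ell,20\ell]$ to minimize the number of $z\in A$ with $\big||z-v|-r\big|\le\sqrt h$. Move with accuracy $e$ on the union of their sets $\mathcal N(z)$.

**Proposition 4.** *Cross meets its target. Apart from its subcall and from deciding which selected points lie in $P$, its expected cost is*
$$\lesssim B+\frac{\nu(x,C_*h)\,\lambda^3}{Bh^{q+2}}.\tag{6}$$

*Proof.* By (5) and the random shift, the expected number of walks is $\lesssim\nu(x,C_*h)/(Bh^q)$. Each has expected length $O(\lambda^2)$. Thus steps 1 and 2 cost at most (6).

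For $\mathcal L\subseteq P$, let $\chi(z)$ be the probability that a walk from $z$ visits $\mathcal L$. If $\mathsf L$ is the graph Laplacian, then $\chi+\lambda^2\mathsf L\chi=0$ outside $\mathcal L$. Multiplying by $1-\chi$ and summing gives
$$\lambda^2\langle\chi,\mathsf L\chi\rangle=\sum\chi(1-\chi).$$
Hence $\operatorname{cap}(\mathcal L)\le2\sum\chi$. A fixed set of capacity greater than $2Bh^2$ is therefore missed by all walks with probability at most $\exp(-\Lambda)$. Apply this to the smallest such sublevel set of $\psi^\circ$, if one exists. By (2),
$$\operatorname{cap}\{z\in P:\psi^\circ(z)<\psi_x(u)-5e\}\le2Bh^2 .$$
Every low vertex has $\psi^\circ\le\psi_x(v)+6e\le\psi_x(u)-44e$. Proposition 3 thus applies, and steps 4 and 5 cost $\lesssim B$. By averaging over $r$, step 6 uses $O(|A|\sqrt h/\ell)$ vertices. By (4), it also costs $\lesssim B$.

Follow the path from $v$ while it stays within distance $20\ell$ of $v$. By Proposition 1 and (5), its shadow in $Z$ lies in $P$ and has $\psi^\circ\le\psi_x(v)+2e$. The shadow is thus low and connected, so it lies in $A$.

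If step 5 moves, it gains $h\ge\ell$. Otherwise $\psi_v\ge\varphi(v)-7h$ on this part of the path, so $\varphi\ge\varphi(v)-12h>\varphi^*+N/4$ there. The path can neither stop nor descend forever in the ball, so it reaches distance $r$. At that point $\psi_v\le\varphi(v)-2.5\ell$. Step 6 then gains at least $2.5\ell-7e\ge\ell$. ∎

### 3.3 Proof of the Upper Bounds

Let $9\le d\le13$, $a=\bar a_d$, and $\rho=(d/2-4-2a)/(d-2)$. Suppose a procedure Old attains some $b\ge a+\zeta$. For a large constant integer $n$, define
$$k=Q^n=H^\rho,\qquad L=H/k,\qquad B=H^a/k,\qquad V=BH^q.$$
Then $L^d=VBH^2$. We construct a procedure with target $QH$.

The operation $\mathrm{Thin}(U,e)$ draws a Poisson sample of intensity $\Lambda/U$ in the arena. It discards points that accuracy-$H$ measurements certify to be above the current point $x$, and Moves on the rest with accuracy $e$. By (2), apart from a negligible event, its result $u$ satisfies
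$$\operatorname{vol}\{y\in\text{arena}:\psi_x(y)<\psi_x(u)-5e\}\le U.\tag{7}$$

**Algorithm 2**

- **Root**, with target $QH$: run $\mathrm{Thin}(Vk^{d-1},H)$, call Old with target $20C_*H$, then call $\mathrm{Node}(n)$ $Q$ times.
- **$\mathrm{Node}(j)$** for $j\ge1$, with target $LQ^j$: run $\mathrm{Thin}(VQ^{j(d-1)},L)$, then call $\mathrm{Node}(j-1)$ $Q$ times.
- **$\mathrm{Node}(0)$**: its position within $\mathrm{Node}(n)$ is a word in $\{0,\dots,Q-1\}^n$. If the longest run of zeros has length $z$, set $\omega=Q^z$. Call $\mathrm{Leaf}(L)$.
- **$\mathrm{Leaf}(\ell)$**, where $\ell=Lk^{-y}$: if $\ell^a\le B\omega$, call Old with target $\ell$. Otherwise run $\mathrm{Cross}(\ell,h,B)$ with subcall $\mathrm{Leaf}(\ell/Q)$, where
$$h=Hk^{-\beta},\qquad\beta=\min\{dy/q,\,1+y\}.$$

In Cross, selected points are *screened* before their membership in $P$ is decided. They are measured at accuracies $H,H/2,\dots$ down to $h$, and dropped once they are certified to have $\varphi>\varphi(x)+5h$.

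**Volume bounds.** After Root's call to Old, (3) and (7) give, at every later current point $x$,
$$\nu(x,C_*H)\le Vk^{d-1},\qquad\varphi(x)+H\le\varphi(0).\tag{8}$$
We claim that within a leaf of weight $\omega$,
$$\nu(x,t)\lesssim V(\omega t/L)^{d-1}\qquad(L\le t\le C_*H).\tag{9}$$
Take the least $j$ with $LQ^{j-1}>14t$. If $j+z>n$, then (8) implies (9). Otherwise some ancestor $\mathrm{Node}(i)$ with $j\le i\le j+z$ has already completed a child. By (3), its penalized function has fallen by more than $7t\ge5L+2t$ since its Thin. The set defining $\nu(x,t)$ therefore lies in the set in (7), which proves (9).

At most a fraction $nQ^{-z}$ of the words contain $z$ consecutive zeros. Hence the leaf weights satisfy $\sum\omega\lesssim k$.

**Cost of Cross.** Put $R=\log_k(BH^2)=(2+a-\rho)/\rho$. Whenever Cross is called,
$$0\le\log_k\omega\le w:=1-a(1+y),\qquad\text{so}\qquad 0\le y\le1/a-1 .$$
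Define $\Phi=3q(1+y-\beta)+(q+2)\beta$. Appendix C verifies (4), together with the following inequalities on this range:
$$d-1+\Phi\le R\ \ \text{ if }y\le q/d,\qquad (d-2)w+\Phi\le R\ \ \text{ if }y\ge q/d,\tag{10}$$
$$w+2-dy+q\beta-\tfrac{2}{d-1}(R-dy)\le0.\tag{11}$$

The second term of (6) equals $Bk^{\Phi-R}\nu(x,C_*h)/V$. If $y\le q/d$, bound the volume by (8). Otherwise $h\le L$, and (9) bounds it by $\lesssim V\omega^{d-1}$. In both cases (10) gives cost $\lesssim B\omega$.

The first screening measurements cost $\lesssim\ell^d/(Bh^qH^2)=Bk^{q\beta-dy}\le B$. Those at accuracy $t<H$ have expected cost
$$\lesssim\min\{\ell^d,\nu(x,C_*t)\}/(Bh^qt^2).$$
For $t\le L$, and for the final membership decisions, the preceding estimate covers this cost. For $t\ge L$, we use (9) and
$$\min\{\ell^d,V(\omega t/L)^{d-1}\}\le\ell^d(V/\ell^d)^{2/(d-1)}(\omega t/L)^2 .$$
Since $\ell^d/V=k^{R-dy}$, inequality (11) again gives $\lesssim B\omega$.

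**Total cost.** Root's Thin costs $\lesssim H^a$. By (8), the Thin of $\mathrm{Node}(j)$ costs
$$\lesssim BQ^j+k^{d-1}/L^2\lesssim BQ^j,$$
because $R\ge d+1$. A leaf makes a constant number of Cross calls. Its call to Old costs $\lesssim\ell^b\le B\omega L^{b-a}$. So everything except Root's call to Old costs
$$\lesssim BkL^{b-a}=H^bQ^{-n(b-a)}.$$
Choose $n$, depending only on $d$ and $\zeta$, so that $Q^{n\zeta}$ absorbs the hidden power of $Q$. The total cost is then $O(H^b\Lambda^{O(1)})$, for a decrease of $QH=H^{1+\rho/n}$.

Rounding a target up to this form changes it by a constant factor. Thus $b/(1+\rho/n)$ is attainable. Starting from $b=1$, finitely many iterations give an attainable exponent below $a+\zeta$.

**Proof of Theorems 1 and 2.** Take an attainable $b<\bar a_d+\zeta$. A constant number of calls with $D=N/C$ reaches the goal. Truncate this sequence at twice its expected-cost bound and repeat it $O(\Lambda)$ times. Moves never increase $\varphi$, so the stage succeeds except with negligible probability. Summing over the stages proves Theorem 2.

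For Theorem 1, apply Theorem 2 with accuracy $\epsilon/3$ and $\delta=\epsilon/(3G)$. Following Yu et al., compare the output with $0$ using $M=\lceil9\epsilon^{-2}\rceil$ samples at each, and keep the better estimate. The comparison loses at most $\sup_{u>0}u\exp(-Mu^2/4)\le\epsilon/3$ in expectation. The expected error is therefore at most $\epsilon$. ∎

## 4 Lower Bounds in Dimensions Nine and Above

The complexity is nondecreasing in $d$, since a function may ignore coordinates. We therefore take $9\le d\le20$. Auxiliary symbols are defined afresh in this section.

We use the following information bound, proved in Appendix D. Let a random function $f$ be generated by a sequence of independent variables. Each $t$ in a finite set $\mathcal T$ specifies a prefix $\mathcal G_t$ of this sequence. Obtain $f'$ by keeping that prefix and redrawing the rest.

**Proposition 5.** *Suppose that for every realization of the sequence and every $x$,*
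$$\sum_{t\in\mathcal T}\mathbb E'(f(x)-f'(x))_+^2\le A,$$
*where $\mathbb E'$ averages over the redrawn variables. With noise $\mathcal N(0,\sigma^2)$ and uniform $t$, the laws of the $T$-query transcripts satisfy*
$$\mathbb E\,\mathrm{TV}(P_f,P_{f'})^2\le TA/(\sigma^2|\mathcal T|).$$

**Scales.** Let $m=d-1$, $a=a_d$, $\mu=q/(q+2+a)$, $\rho=a(1-\mu)$ and $v=d-(d-2)\rho$. Then $\mu\ge3/4$, and
$$(d-2)\rho\le d/2-4-2a,\qquad a\mu+q\le\mu v\le d(1-\rho)-a\mu-2.\tag{12}$$
For $d\le19$, equation (1) makes all three relations equalities. For $d=20$ they read $3.6\le4$ and $12.8\le13.12\le13.2$.

Starting from a large $D_J$, put $D_{j-1}=D_j^\mu$ until $D_0$ falls in a fixed range of large constants. Thus $J=O(\log\log D_J)$. At each level, define
$$k=\lfloor D^\rho/20\rfloor,\qquad W=Dk^{1/m-1},\qquad V=DW^m\asymp D^v.$$
At level $j<J$, also define
$$H=D_{j+1},\quad L=H/k_{j+1},\quad S=\max\{D,(V/\sqrt H)^{1/m}\},\quad SY^{m-1}\sqrt H=V.$$
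Here the last equation defines $Y$. By (12), for large $D_0$,
$$\sqrt H\ll W\le Y\le S\le L/20,\qquad W\le D\le S\le D^{1+1/(2m)},$$
$$D^aH^2\big(H^{d/2}/V+V/L^d\big)=O(1).\tag{13}$$

**The path.** Write $x=(x_0,x_\perp)\in\mathbb R\times\mathbb R^m$, and call $x_0$ time. We build a piecewise linear $p:\mathbb R\to\mathbb R^m$ whose coordinates have speed at most $\theta=1/(10m)$. A level-$j$ *node* occupies a time block of length $L$ and starts at a position $c$. It has five phases.

1. The path waits for a time uniform on $[0,L/10]$. Let $b$ be the time then reached.
2. During $[b,b+D]$ it passes through $k$ nodes of level $j-1$, each of length $L'=D/k$. Child $i$ ends at $c+\mathrm{fold}(\xi_1+\dots+\xi_i)$. The $\xi_i$ are uniform on $[-\theta L'/10,\theta L'/10]^m$, and fold reflects each coordinate into $[-\theta W,\theta W]$. At level 0 the path simply waits.
3. Coordinate 1 returns linearly to $c_1$ by time $b_1=b+D+W$. The path waits until $b_2=b_1+W$.
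4. During $[b_2,b_2+S]$, coordinates $2,\dots,m$ move linearly by a uniform vector in $[-\theta Y,\theta Y]^{m-1}$. An exit time $\tau$ is drawn uniformly from $[b_2+S,b_2+2S]$. Coordinate 1 increases at speed $\theta$ from time $\tau$ until $b_2+3S$.
5. The path goes linearly to the endpoint prescribed by the parent.

The bound $S\le L/20$ ensures the speed limit in phase 5. The root has level $J$, $b=0$ and $c=0$, and performs only phases 2 and 3. It ends at time $N=D_J+2W_J$, which we also regard as its exit time. Extend $p$ constantly outside $[0,N]$. All random variables are independent and are ordered by when they first affect the path.

**The objective.** A node's *room* is the union of its *box*
$$K=\{b\le y_0\le b_2,\ \|y_\perp-c\|_\infty\le\min((y_0-b)/2,W)\}$$
and, except at the root, its *sheet*
$$K'=\{b_1\le y_0\le b_2+2S,\ y_1=c_1,\ |y_i-c_i|\le\min((y_0-b_1)/2,Y)\text{ for }i\ge2\}.$$
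Both sets are convex. The box contains all descendant rooms, the path during $[b,b_2]$, and the part of the sheet with $y_0\le b_2$. The sheet contains the path during $[b_2,\tau]$.

For $u\le N$, give the path point $(u,p(u))$ birth time $u$ and label $h=-2u$. Give each room point birth time $b$ and label $h=-2b+5$. Define
$$F(x)=x_0+\min_{y}\{h(y)+|x-y|^2\},\qquad f(x)=\max_{x'}\{F(x')-2|x-x'|^2\},$$
where $y$ runs over labeled points. The second operation is the regularization of Lasry and Lions (1986).

A point born at time $s$ contributes at least $-s-1/4$ to $F$, with equality attainable for path points. Hence $F^*=-N-1/4$.

**Proposition 6** (proved in Appendix E). *The gradient of $f$ is 4-Lipschitz, $f\ge F$, $f^*=F^*$, and $f(0)-f^*\le2N$. Moreover, everywhere,*
$$|\nabla f|\ge\min\{d^{-1/2},2\sqrt{f-f^*}\}.$$

For a level-0 node $t$, let $\mathcal G_t$ consist of the variables up to and including its waiting time. Define $F_t$ like $F$, using only points born no later than the room of $t$. Then $F_t$ is determined by $\mathcal G_t$, and $F_t\ge F$.

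**Proposition 7** (proved in Appendix F). *For every realization and every $x$,*
$$\sum_t\mathbb E[(F_t(x)-F(x))^2\mid\mathcal G_t]\le A:=\log^{O(1)}N.$$

**Proof of Theorem 3.** Let $\mathcal T$ consist of the level-0 nodes below the first $\lfloor k_J/2\rfloor$ children of the root. Since $D_j^\rho=(D_j/D_{j-1})^a$, we have $|\mathcal T|\ge N^a/\log^{O(1)}N$.

If $x'$ attains the maximum defining $f(x)$, then
$$f(x)-f'(x)\le F(x')-F'(x')\le F_t(x')-F'(x').$$
The point $x'$ depends neither on $t$ nor on the redrawn variables. So Proposition 7 gives the hypothesis of Proposition 5.

Suppose an algorithm has expected error at most $N/8$ on every realization. Under $P_{f'}$, the event $f'(x_T)\le F^*+N/4$ has probability at least $1/2$. On this event $F_t(x_T)-F'(x_T)\ge N/4$, because $F_t\ge-N/2-1/4$.

Under $P_f$, the output is independent of $t$ and of the redrawn variables. By Proposition 7, the same event has average probability at most $16A/(N^2|\mathcal T|)\le1/4$. Hence $\mathbb E\,\mathrm{TV}\ge1/4$, and
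$$T\ge\sigma^2|\mathcal T|/(16A).$$

Finally, take $\tilde f(x)=uf(x\sqrt{C_2/(2u)})$ with $u=8\epsilon/N$. Its gradient is $2C_2$-Lipschitz. On $\{f\le f(0)\}$, Proposition 6 gives $|\nabla f|\ge d^{-1/2}((f-f^*)/2N)^\alpha$. Thus $\tilde f$ satisfies (A1) whenever $N\le4\kappa/(16^{2\alpha}d)$. Choose such an $N\asymp\kappa$. Unit noise on $\tilde f$ corresponds to $\sigma=N/(8\epsilon)$, which proves the theorem. ∎

## A Proof of Proposition 1

Let $\varphi(w)\le\varphi(0)$, $u\ne0$, and $\pi(t)=\varphi(w)+t\,u\cdot\nabla\varphi(w)+t^2|u|^2$. We claim that $\pi(1)\le\varphi(0)$ implies $\varphi(w+u)\le\pi(1)$.

By strict convexity, $\pi<\varphi(0)$ on $(0,1)$. By differentiability, $\varphi(w+tu)<\varphi(0)$ for small $t>0$. Equality at any $t\in(0,1)$ would contradict (A2). Hence $\varphi(w+u)\le\varphi(0)$, and (A2) proves the claim.

For (a), concatenate segments of length $1/2$ in the negative gradient direction. At distance $t\le1/2$ along a segment, the decrease is at least $t-t^2\ge t/2$.

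For (b), $w$ is a convex combination of the vertices. Some vertex $z$ therefore has $(z-w)\cdot\nabla\varphi(w)\le0$, and $|z-w|^2\le e$. Apply the claim. ∎

## B Proof of Proposition 3

For $S\subseteq\mathcal L$, let $\chi_S$ minimize $\mathcal E$ subject to $\chi\ge\mathbf1_S$. The minimizer is unique: two minimizers have the same edge differences, and the linear term fixes the constant on each component. Truncation shows $\chi_S\le1$. The inequality
$$\mathcal E(\chi\wedge\chi')+\mathcal E(\chi\vee\chi')\le\mathcal E(\chi)+\mathcal E(\chi')$$
shows that $\chi_S$ increases with $S$. It also shows that requiring $\chi=0$ outside a set $U\supseteq S$ can only decrease the minimizer.

*Support.* Let $\chi=\chi_{\mathcal L}$ and $g=1+2\lambda^2\mathsf L\chi$. Optimality gives $g=0$ on $\operatorname{supp}\chi\setminus\mathcal L$. The sum of $\mathsf L\chi$ over the support is nonnegative. Therefore
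$$|\operatorname{supp}\chi|\le\sum_{\operatorname{supp}\chi}g=\sum g\chi\le2\mathcal E(\chi)\le2K.$$

*Computation.* To find $\chi_S$, start with $U=S$, solve the restricted problem, add the neighbors of its support to $U$, and repeat. When $U$ stops growing, the unrestricted optimality conditions hold. Every support encountered lies in $\operatorname{supp}\chi_{\mathcal L}$. So only $O(K)$ vertices are inspected over all choices of $S$.

*The procedure.* Given $z_1,\dots,z_i\in\mathcal L$, let $\chi_i$ be their minimizer, with $\chi_0=0$. Put $M=1+\lfloor\log_2(2K)\rfloor$. For each dyadic interval $(j,i]$ ending at $i$, let $\delta=\chi_i-\chi_j$. Choose $t\in[1/(2M),1/M)$ to minimize the edge boundary of $\{\delta>t\}$. Add this set to $A$, and test its outside neighbors. If some tested vertex lies in $\mathcal L\setminus A$, take it as $z_{i+1}$. Otherwise stop.

The function $\chi_i$ is a sum of at most $M$ dyadic increments, and $\chi_i(z_i)=1$. Hence $z_i\in A$ after round $i$. The $z_i$ are distinct and $A\subseteq\operatorname{supp}\chi_{\mathcal L}$. So the procedure stops within $2K$ rounds with the required set.

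*Number of tests.* Only $O(M\|\delta\|_1)$ edges meet $\{\delta>1/(2M)\}$. Average over $t$, and use $|\nabla\delta|\le\lambda^{-1}+\lambda|\nabla\delta|^2$ on these edges. The chosen boundary has size
$$O\big(M^2\|\delta\|_1/\lambda+M\lambda\|\nabla\delta\|_2^2\big).$$
Since $\chi_i$ is feasible for the problem defining $\chi_j$, optimality gives $\lambda^2\|\nabla\delta\|_2^2\le\mathcal E(\chi_i)-\mathcal E(\chi_j)$. Over the intervals of one length, both $\|\delta\|_1$ and this energy difference telescope to at most $K$. Summing over the $M$ lengths gives $O(M^3K/\lambda)$ tests. ∎

## C Verification of the Exponents

Put $y_0=q/(d-q)$. The left sides of (10) and (11) are affine between the points $0$, $q/d$, $y_0$ and $1/a-1$. Evaluating them at those points that lie in the permitted range gives the following upper bounds. The values of $\rho$ and $R$ for $d=9,10$ are rounded.

| $d$ | $\rho$ | $R$ | left sides of (10), $y\le y_0$ | left side of (11) |
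|---|---|---|---|---|
| 9 | 0.03313 | 63.41 | 34.3 | −7.4 |
| 10 | 0.06168 | 35.53 | 32.7 | −0.5 |
| 11 | 1/17 | 41.25 | 34.9 | −3.9 |
| 12 | 1/18 | 48 | 36.2 | −5.8 |
| 13 | 1/19 | 55.25 | 37.7 | −7.1 |

Values $y>y_0$ occur only for $d=9,10$. There the left side of (10) is $(d-2)w+(q+2)(1+y)$. It increases to $(q+2)/a$ at $y=1/a-1$. The identity $(q+2)/a=R$ is equivalent to (1). This proves (10) and (11).

For (4), every row has $\rho\le a/4$, so $\ell\ge B^{1/a}\ge H^{3/4}\ge100Q$. Also $\ell\le h\le H\le N/100$, and (8) gives the condition on $\varphi(x)$. For $y\le y_0$, the condition $\lambda\le\ell/\sqrt h$ reads
$$(q+1)(1+y)-(q+\tfrac12)dy/q\le1/(2\rho).$$
The left side decreases in $y$, and every row satisfies $q+1\le1/(2\rho)$. For $y\ge y_0$ we have $h=\ell$ and $\lambda=1$. ∎

## D Proof of Proposition 5

Fix $f$ and $f'$, and let a fair bit choose between them. Let $\pi$ be the posterior probability of $f$ before a query $x$. By the Gaussian channel bound, that query yields information at most
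$$\pi(1-\pi)(f(x)-f'(x))^2/(2\sigma^2).$$
Bound $\pi(1-\pi)$ by $\pi$ where $f>f'$, and by $1-\pi$ elsewhere. The mutual information between the bit and the transcript then satisfies
$$I\le\frac1{4\sigma^2}\sum_{i\le T}\Big(\mathbb E_{P_f}(f-f')_+^2(x_i)+\mathbb E_{P_{f'}}(f'-f)_+^2(x_i)\Big).$$
The pair $(f,f')$ is exchangeable. The law $P_f$ depends neither on $t$ nor on the redrawn variables. Hence $\mathbb EI\le TA/(2\sigma^2|\mathcal T|)$. Pinsker's inequality gives $I\ge\mathrm{TV}^2/2$. ∎

## E Proof of Proposition 6

Call $y$ *active* at $x$ if it attains the minimum defining $F(x)$. Write $n=x-y$, so that its gradient is $e_0+2n$. We first show that every convex combination $g$ of active gradients satisfies
$$|g|\ge\min\{d^{-1/2},2\sqrt{F(x)-F^*}\}.\tag{14}$$

At an active path point with time $u<N$, optimality gives
$$n_0=-1-n_\perp\cdot p',\tag{15}$$
where $p'$ lies between the one-sided derivatives of $p$ at $u$. At $u=N$, it gives $n_0\ge-1$.

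*Case 1: some active path point has $n_0<0$ and $\|n_\perp\|_1<3/2$.* Then $F(x)<-x_0+9/4$. Room points contribute at least $-x_0+4$, so none is active. Every active path point has $(n_0+1)^2+|n_\perp|^2<13/4$.

If all of them have $u<N$, then (15) gives $g_0\le-0.8$. Otherwise all active times lie in $[N-4,N]$, where $p$ is constant. The minimizer is then unique, it is $u=N$, and $|g|^2=4(F(x)-F^*)$.

In the remaining cases we find $\omega\in\{-1,0,1\}^m$ such that $n\cdot(1,\omega)\ge0$ for every active point. This gives $g\cdot(1,\omega)\ge1$, and hence (14). Start with $\omega_i=\operatorname{sign}(x_i-p_i(x_0))$.

*Case 2: Case 1 fails, and no active sheet point lies after its node's exit time.* An active sheet point with $y_0\le b_2$ is also an active box point. The apex of a box is never active, because the path point there has a smaller label. So each active room point lies in a box or sheet whose cross-section at time $y_0$ contains $p(y_0)$.

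It follows that whenever $n_i\ne0$, the number $x_i-p_i(y_0)$ has the sign of $n_i$ and magnitude at least $|n_i|$. This also holds for path points. Hence $n_i\omega_i\ge|n_i|-2\theta|n_0|$, and
$$n\cdot(1,\omega)\ge n_0+\|n_\perp\|_1-|n_0|/5.\tag{16}$$
For room points, the normal cone gives $n_0\ge-\|n_\perp\|_1/2$. For path points with $n_0<0$, we have $|n_0|\le1+\theta\|n_\perp\|_1$ and $\|n_\perp\|_1\ge3/2$. So (16) is nonnegative for every active point.

*Case 3: some active sheet point $y$ has $y_0>\tau$.* Let $K_{\rm par}$ be the parent's box and $\Pi$ the projection onto it. Since $y$ is active, $|\Pi x-y|^2\le2H$. The point $y$ is at distance $\Omega(D)\gg\sqrt H$ from the boundary of $K_{\rm par}$, so $x\in K_{\rm par}$.

Every labeled point has $h(y')\ge-2y'_0$. Comparison with the parent's label then shows that all active points are within $O(\sqrt H)$ of $x$. They are therefore of three kinds: points of ancestor boxes, for which $n=0$; the point $y$; and path points in phase 4 of this node.

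Put $r=\sum_{i\ge2}|n_i|$. For $y$ we have $n_0\ge-r/2$, and the argument for (16) applies to coordinates $2,\dots,m$. If $x_1\notin[c_1,p_1(x_0)]$, then also $n_1\omega_1\ge0$ for $y$, and Case 2's estimate handles the path points.

Otherwise reset $\omega_1=0$. Only the path points remain to be checked, and they satisfy $n\cdot(1,\omega)\ge n_0+r-|n_0|/5$. If $u\le\tau$, then $|n_1|\le\theta|n_0|$. If $u>\tau$, then $p_1'=\theta$ and $n_1\le\theta|n_0|$. In either case, when $n_0<0$, equation (15) gives
$$(1-2\theta^2)|n_0|+\theta|n_1|\le1+\theta r .$$
Since $y$ is also active, $|n|^2\ge2(u-b)-5\ge D_0$. For large $D_0$ this forces $r$ to be large, and then $r\ge1.2|n_0|$. This completes the proof of (14).

*Regularization.* The function $F-|\cdot|^2$ is concave, so the maximizer $x'$ defining $f(x)$ is unique. The function $f+2|\cdot|^2$ is convex. The function
$$f(x)-2|x|^2=\max_{x'}\{F(x')-|x'|^2-|x'-2x|^2\}$$
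is concave. Hence $\nabla f$ is 4-Lipschitz.

By Danskin's theorem and optimality, $\nabla f(x)=4(x'-x)$ is a convex combination of the gradients active at $x'$. Also $F(x)\le f(x)\le F(x')$. At the minimizer $x^*$ of $F$, the bound $F\le F^*+|\cdot-x^*|^2$ gives $f(x^*)=F^*$. The bound $F(x')\le x_0'+|x'|^2$ gives $f(0)\le1/4$. Applying (14) at $x'$ finishes the proof. ∎

## F Proof of Proposition 7

Suppose $F_t(x)>F(x)$, and let $y$ be active. Then $y$ is born after the room of $t$. Let $\mathsf A$ be the lowest ancestor of $t$, possibly $t$ itself, whose exit time is at least the birth time of $y$. If $C$ is a box or sheet of an ancestor of $t$ and $y\in C$, convexity gives
$$0<F_t(x)-F(x)\le h(C)-h(y)-|\Pi_Cx-y|^2.\tag{17}$$

Call the root *exposed*. Call a child of an exposed node exposed if its time block is within $2\sqrt D$ of the time coordinate of $\Pi_Kx$, where $K$ and $D$ belong to the parent. Each node has at most two exposed children, so there are $O(2^J)$ exposed nodes. By (17), $\mathsf A$ is exposed. Whether an ancestor of $t$ is exposed is determined by $\mathcal G_t$.

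It therefore suffices to show that each node, in the role of $\mathsf A$, contributes $O(1)$ to the sum. This is immediate from (17) at level 0. A higher node has at most $D^a$ level-0 descendants, and there are two possibilities for $y$.

We use one density estimate in both. A sum of $n\ge1$ independent centered uniforms of width $\asymp L$ has a unimodal density bounded by $O(1/(L\sqrt n))$. After any translation and reflection into an interval of length $\asymp W$, the density is
$$O\big(1/(L\sqrt n)+1/W\big).\tag{18}$$

*The point $y$ is on the path during $[b+D,\tau]$.* It lies in the box or sheet $C$ of $\mathsf A$. By (17), the gap is $O(S)$ and $|\Pi_Cx-y|=O(\sqrt S)$, where we take $S=D$ at the root. The last child's increment is not in $\mathcal G_t$. So at each fixed time in $[b+D,b_2+2S]$, coordinates $2,\dots,m$ of $p$ have conditional density $O(L'^{-(m-1)})$. Since $p$ is Lipschitz, the contribution is
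$$O\big(D^aS^2(\sqrt S/L')^{d-2}\big).$$
By (12) and $S\le D^{1+1/(2m)}$, the exponent of $D$ is at most $-a-1+(d+2)/(4m)<0$.

*The point $y$ is born during phase 2 of $\mathsf A$.* Use $D,L,V,W,S,Y$ for the children's parameters and $k$ for their number, so that $H$ is the duration of this phase. Let $\bar x$ be the projection of $x$ on the box of $\mathsf A$. The gap is $O(H)$, and $|\bar x-y|=O(\sqrt H)$. Thus $y$ lies in one of at most two child blocks determined by $\bar x$.

Fix one of these blocks, and suppose $t$ lies $n\ge0$ blocks before it. Put $\pi_n=(n+1)^{-m/2}+1/k$. For $n\ge1$, (18) bounds the conditional density of the block's starting position $c$ by $O(L^{-m}\pi_n)$.

- Suppose $y$ is born by the block's exit time. This requires $n\ge1$. Then $y$ lies in the block's room or on its waiting segment. The pair $(b,c)$ has density $O(L^{-d}\pi_n)$. The values of this pair that bring those sets within $O(\sqrt H)$ of $\bar x$ have volume
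$$O(DW^m+SY^{m-1}\sqrt H+LH^{m/2})=O(V).$$
The probability is therefore $O(\pi_nV/L^d)$.

- Suppose $y$ is on the path after the exit time. This requires $|c-\bar x_\perp|=O(L)$, which has probability $O(\pi_n)$. Condition on everything before the block's phase 4. In that phase, the exit time must lie in an interval of length $O(\sqrt H)$, and the lateral displacement in a cube of that side. This has probability
$$O\big(H^{m/2}/(SY^{m-1})\big)=O(H^{d/2}/V).$$
The same bound holds in the first half of phase 5, after conditioning on the endpoint. In the second half it follows from the endpoint's density $O(L^{-m})$.

Each block contains at most $D^a$ choices of $t$, and $\sum_{n<k}\pi_n=O(1)$. The contribution is thus
$$O\big(D^aH^2(H^{d/2}/V+V/L^d)\big)=O(1)$$
by (13). Summing over the exposed nodes gives $O(2^J)=\log^{O(1)}N$. ∎
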